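\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hn}{\mathcal{H}_0}
\newcommand{\Ha}{\mathcal{H}_A}
\newcommand{\toD}{\overset{D}{\longrightarrow}}

\title{$B$-tests: A Second Moment Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given that the $B$-test statistic of Zaremba, Gretton and Blaschko, an average of maximum mean discrepancy estimates over disjoint blocks, is asymptotically normal. The difficulty lies in the null case, where each block contributes a degenerate U-statistic whose law changes with the block size. We show that the textbook characteristic function proof of the central limit theorem applies uniformly in the block size, because one conditional Cauchy--Schwarz inequality controls the dependence inside a block. The proof uses no spectral decomposition, no moment above the second, no approximating kernel, and no limit theorem for triangular arrays or martingales. The same calculation gives consistency of the test and an improved finite sample bound.
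\end{abstract}

\section{Introduction}

A two-sample test receives $n$ independent observations from each of two distributions $P$ and $Q$, and must decide between $\Hn\colon P=Q$ and $\Ha\colon P\neq Q$. The maximum mean discrepancy (MMD) \cite{Gretton} leads to a natural U-statistic for this task. That statistic takes quadratic time to compute, and its null limit is a weighted series of $\chi^2$ variables with unknown weights. Zaremba, Gretton and Blaschko \cite{ZGB} address both problems by averaging the U-statistics of $n/B$ blocks of size $B$. Their main result \cite[Equations (7) and (10)]{ZGB} is that this average is asymptotically Gaussian as $B\to\infty$ and $n/B\to\infty$, with variance $\sigma_u^2/n$ under $\Ha$ and $C/(nB)$ under $\Hn$. The test is then consistent and easy to calibrate.

The derivation in \cite{ZGB} quotes the limit laws of a single block, and then applies the central limit theorem across blocks. Since the law of a block changes with $n$, the second step needs an estimate that is uniform in $B$. Under $\Hn$ there are two standard ways to obtain one. The first is to prove the $\chi^2$ series limit, using the spectral theorem, a finite rank approximation and the multivariate central limit theorem \cite[Section 5.5.2]{Serfling}. One then deduces uniform integrability from convergence of the variances, and applies the Lindeberg--Feller theorem. The second is to bound a higher moment of a block and apply Lyapunov's theorem. If only two moments are assumed, this also requires truncating the kernel, restoring its degeneracy, and removing the truncation at the end.

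Gaussian limits for such averages are known in several other settings. For distributed inference, Lin and Xi \cite{LinXi} treat the nondegenerate case, while Atta-Asiamah and Yuan \cite{AY} and Chen and Peng \cite{ChenPeng} treat the degenerate case; the last of these results assumes a moment of order $2+\delta$. Miglioli and Awan \cite{MA} use a Berry--Esseen theorem for dependency graphs. Applied to blocks, their main bound assumes four moments and tends to zero when $B=o(n^{1/3})$. The statistic also belongs to the older theory of incomplete and weighted U-statistics \cite{Weber,Janson,OR} and of generalized quadratic forms \cite{deJong}. Our contribution is therefore the proof, rather than the limit law.

We show directly that the characteristic function of a standardized block is $1-s^2/2+o(s^2)$, uniformly in $B$, and raise it to a power. Differentiating a characteristic function and removing one summand is the method of Stein \cite{Stein} and Tikhomirov \cite{Tikhomirov}; see \cite{GT} for quadratic forms. The cancellation in \eqref{eq:cancel} below is familiar from Berry--Esseen bounds for nondegenerate U-statistics \cite{CJ}, where it is applied to two terms of the linear projection. Here we apply it to two rows of the degenerate statistic itself. These rows are independent given the other observations, so the resulting product of three factors can be bounded by second moments alone. Under $\Ha$ we use Hoeffding's projection \cite{Hoeffding} in the usual way.

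\section{Theory}

Section~\ref{sec:main} defines the statistic and contains the whole proof of the main theorem. The other two subsections are supplements: one justifies estimating the variance from the data, and the other bounds the error of the Gaussian approximation.

\subsection{Definition and asymptotics of the block statistic}\label{sec:main}

Let $z_a=(x_a,y_a)$ be i.i.d.\ with law $P\otimes Q$, and let $k$ be a measurable reproducing kernel. Define the symmetric function
\[
h(z,z')=k(x,x')+k(y,y')-k(x,y')-k(x',y),
\]
and write $h_{ab}=h(z_a,z_b)$. The squared MMD is $\eta=\E h_{12}$. Let $n=mB$ with $B\ge2$, and split $\{1,\dots,n\}$ into blocks $I_1,\dots,I_m$ of size $B$. (Discarding an incomplete last block changes none of the limits when $n/B\to\infty$.) With $N=B(B-1)/2$, the block estimates and the $B$-test statistic are
\[
\hat\eta(i)=\frac1N\sum_{a<b,\ a,b\in I_i}h_{ab},
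\qquad
\hat\eta=\frac1m\sum_{i=1}^m\hat\eta(i).
\]

Call a symmetric, square integrable function $r$ \emph{degenerate} if $\E_{z'}r(z,z')=0$ for almost every $z$. For such $r$, Fubini's theorem gives
\begin{equation}\label{eq:deg}
\E[r_{ab}Y]=0\quad\text{if $Y$ is a function of the sample that omits $z_a$ or omits $z_b$,}
\end{equation}
provided the product is integrable. In particular, the $r_{ab}$ with $a<b$ are orthogonal. Under $\Hn$ the function $h$ is itself degenerate, since exchanging $x'$ and $y'$ changes its sign and preserves the law of $z'$.

\begin{theorem}\label{thm:main}
Suppose $0<\E h_{12}^2<\infty$. Put $\sigma_u^2=4\Var_z(\E_{z'}h(z,z'))$ and $C=2\,\E h_{12}^2$.
\begin{enumerate}
\item[(i)] Under $\Ha$, if $B\to\infty$, with $m\ge1$ varying arbitrarily, then
\[
\sqrt n\,(\hat\eta-\eta)\toD\mathcal N(0,\sigma_u^2).
\]
\item[(ii)] Under $\Hn$, if $m\to\infty$, with $B\ge2$ varying arbitrarily, then
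\[
\sqrt{n(B-1)}\;\hat\eta\toD\mathcal N(0,C).
\]
\end{enumerate}
\end{theorem}

When both $B$ and $m$ diverge we may replace $B-1$ by $B$, which gives the two statements of \cite{ZGB}.\footnote{In terms of the eigenvalues $\lambda_l$ of the centered kernel, $C=8\sum_l\lambda_l^2$. This is the variance of the series in \cite[Equation (8)]{ZGB}; the factor $2$ in the variance stated after that theorem should be $8$.} Taking $m=1$ in (i) gives the single block limit quoted as \cite[Theorem 2.1]{ZGB}. The $\chi^2$ series limit quoted as \cite[Theorem 2.2]{ZGB} is not needed.

\begin{proof}[Proof of (i)]
Put $g(z)=\E_{z'}h(z,z')-\eta$. The function $r(z,z')=h(z,z')-\eta-g(z)-g(z')$ is degenerate. Each index lies in $B-1$ of the $mN$ within-block pairs, so
\begin{equation}\label{eq:proj}
\sqrt n\,(\hat\eta-\eta)=\frac2{\sqrt n}\sum_{a=1}^n g(z_a)
+\frac{\sqrt n}{mN}\sum_{i=1}^m\ \sum_{a<b,\ a,b\in I_i}r_{ab}.
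\end{equation}
The first term tends in law to $\mathcal N(0,\sigma_u^2)$ by the i.i.d.\ central limit theorem. By orthogonality, the second has mean square $2\,\E r_{12}^2/(B-1)\to0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Rescale so that $\E h_{12}^2=1$, and consider one standardized block,
\[
W=N^{-1/2}\sum_{1\le a<b\le B}h_{ab},\qquad \varphi_B(s)=\E e^{isW}.
\]
Put $X=h_{12}$, and sort the other terms according to whether they involve $z_1$, $z_2$ or neither:
\[
W=\frac X{\sqrt N}+V,\qquad V=A_1+A_2+R,\qquad A_j=N^{-1/2}\sum_{c=3}^B h_{jc}.
\]
Here $R$ is measurable with respect to $\mathcal G=\sigma(z_3,\dots,z_B)$. For $0\le u\le1$ let $W_u=V+uX/\sqrt N$; orthogonality gives $\E W_u^2\le1$. By symmetry among the $N$ pairs,
$\varphi_B'(s)=i\E[We^{isW}]=i\sqrt N\,\E[Xe^{isW}]$. Substituting
$e^{isW}=e^{isV}+isXN^{-1/2}\int_0^1e^{isW_u}\,du$ and using $\E X^2=1$, we obtain
\begin{equation}\label{eq:identity}
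\varphi_B'(s)+s=i\sqrt N\,\E[Xe^{isV}]+s\int_0^1\E\bigl[X^2(1-e^{isW_u})\bigr]\,du.
\end{equation}

For the first term, \eqref{eq:deg} gives
\begin{equation}\label{eq:cancel}
\E[Xe^{isV}]=\E\bigl[Xe^{isR}(e^{isA_1}-1)(e^{isA_2}-1)\bigr],
\end{equation}
because in each of the three added terms the factor multiplying $X$ omits $z_1$ or $z_2$. The right side has modulus at most $s^2\E|XA_1A_2|$. Given $\mathcal G$, the variables $A_1$ and $A_2$ are i.i.d., and $X$ still has second moment one. Conditional Cauchy--Schwarz therefore yields
\begin{equation}\label{eq:key}
\E|XA_1A_2|\le\E\sqrt{\E[A_1^2A_2^2\mid\mathcal G]}
=\E\bigl[\E[A_1^2\mid\mathcal G]\bigr]=\frac{B-2}N\le\sqrt{\frac2N}.
\end{equation}

For the second term, fix $K>0$. The quantity $X^2|1-e^{isW_u}|$ is at most $K|s||XW_u|$ when $|X|\le K$, and at most $2X^2$ otherwise. Since $\E|XW_u|\le1$, the two estimates combine to give
\begin{equation}\label{eq:bound}
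|\varphi_B'(s)+s|\le(\sqrt2+K)s^2+2|s|\,\E\bigl[X^2\mathbf 1_{|X|>K}\bigr].
\end{equation}
The right side does not depend on $B$, and it is $o(|s|)$ as $s\to0$ if we take $K=|s|^{-1/2}$. Integrating,
\begin{equation}\label{eq:expansion}
\varphi_B(s)=1-s^2/2+o(s^2)\quad\text{as $s\to0$, uniformly in $B$.}
\end{equation}
Finally, $\sqrt{n(B-1)/C}\,\hat\eta=m^{-1/2}(W^{(1)}+\dots+W^{(m)})$, where the $W^{(j)}$ are independent copies of $W$. Its characteristic function is
\[
\varphi_B(t/\sqrt m)^m=\bigl(1-t^2/(2m)+o(1/m)\bigr)^m\longrightarrow e^{-t^2/2},
\]
and L\'evy's continuity theorem completes the proof.
\end{proof}

For fixed $B$ under $\Ha$, the i.i.d.\ central limit theorem applies directly to the blocks. The two terms of \eqref{eq:proj} are orthogonal, so the limiting variance is then $\sigma_u^2+2\,\E r_{12}^2/(B-1)$. This explains the condition $B\to\infty$ in (i).

\subsection{Convergence of the Empirical Variance}

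To run the test one needs a variance estimate. Let $\hat\sigma^2=(m-1)^{-1}\sum_i(\hat\eta(i)-\hat\eta)^2$, and let $q$ be the $1-\alpha$ quantile of the standard normal distribution function $\Phi$. Reject $\Hn$ when $\hat\eta>q\hat\sigma/\sqrt m$.

\begin{corollary}
Suppose $0<\E h_{12}^2<\infty$ and $m\to\infty$, with $B\ge2$ varying arbitrarily. The probability of rejection tends to $\alpha$ under $\Hn$, and to $1$ if $\eta>0$.
\end{corollary}

For a bounded characteristic kernel, $\eta>0$ whenever $P\ne Q$ \cite{Gretton}, so the test is consistent against every fixed alternative.

\begin{proof}
Under $\Hn$ we prove the required case of Raikov's theorem on sums of squares. Let $G$ be standard normal and $\lambda>0$. By Fubini's theorem, \eqref{eq:expansion} and dominated convergence,
\[
\E e^{-\lambda W^2/m}=\E\,\varphi_B\bigl(G\sqrt{2\lambda/m}\bigr)=1-\lambda/m+o(1/m),
\]
where the domination comes from $|1-\varphi_B(s)|\le s^2/2$. The Laplace transform of $m^{-1}\sum_j(W^{(j)})^2$ thus tends to $e^{-\lambda}$, so this average tends to $1$ in probability. The sample mean of the $W^{(j)}$ has mean square $1/m$, so their sample variance also tends to $1$. Theorem~\ref{thm:main}(ii) and Slutsky's lemma give $\sqrt m\,\hat\eta/\hat\sigma\toD\mathcal N(0,1)$.

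For any $P$ and $Q$, Jensen's inequality gives $\E\hat\sigma^2=m\Var\hat\eta=\Var\hat\eta(1)\le\E h_{12}^2$. Hence $\hat\eta-q\hat\sigma/\sqrt m\to\eta$ in probability, which proves the second claim.
\end{proof}

\subsection{Finite Sample Bounds}

For a rate of convergence we follow \cite{ZGB} in using the classical Berry--Esseen theorem. It states that if $Y_1,\dots,Y_m$ are i.i.d.\ with mean zero and variance one, then the distribution function of $m^{-1/2}\sum_jY_j$ differs from $\Phi$ by at most $\E|Y_1|^3/\sqrt m$ (see \cite{vanBeek} for a constant below one). To bound the third moment of a block, we repeat the calculation of Section~\ref{sec:main} with $w|w|$ in place of $e^{isw}$.

\begin{proposition}\label{prop:BE}
Suppose $\E|h_{12}|^3<\infty$ and $\Var h_{12}>0$, and let
\[
\Delta=\sup_t\Bigl|\Pr\bigl(\hat\eta-\eta\le t\sqrt{\Var\hat\eta}\,\bigr)-\Phi(t)\Bigr|.
\]
Under either hypothesis $\Delta\le c\sqrt{B/n}$, where $c$ depends only on $k$, $P$ and $Q$. Under $\Hn$, with $\rho=\E|h_{12}|^3/(\E h_{12}^2)^{3/2}$,
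\[
\Delta\le\frac{5\sqrt B+8\rho}{\sqrt n}.
\]
\end{proposition}

\begin{proof}
Let $f(w)=w|w|$. Since $f'(w)=2|w|$,
\begin{align*}
|f(w+d)-f(w)|&\le2|wd|+d^2,\\
|f(w+d+d')-f(w+d)-f(w+d')+f(w)|&\le2|dd'|.
\end{align*}
Under $\Hn$, keep the normalization and notation of the proof of Theorem~\ref{thm:main}(ii). By symmetry, $\E|W|^3=\sqrt N\,\E[Xf(W)]$. The second inequality, with \eqref{eq:deg} and \eqref{eq:key}, gives $\sqrt N\,|\E[Xf(V)]|\le2\sqrt2$. The first then gives
\[
\E|W|^3\le2\sqrt2+2\,\E[X^2|V|]+\rho/\sqrt N.
\]
By independence, $\E[X^2|R|]\le1$. With $v(z)=\E_{z'}h(z,z')^2$ we have $\E[A_j^2\mid z_1,z_2]=(B-2)v(z_j)/N\le2v(z_j)/B$. Two applications of Jensen's inequality yield
\[
\E[X^2|A_j|]\le\sqrt{2/B}\;\E\bigl[X^2v(z_j)^{1/2}\bigr]
=\sqrt{2/B}\;\E\bigl[v(z_j)^{3/2}\bigr]\le\rho\sqrt{2/B}.
\]
As $N\ge B/2$, it follows that
\begin{equation}\label{eq:third}
\E|W|^3\le2\sqrt2+2+5\rho\sqrt{2/B}\le5+8\rho/\sqrt B,
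\end{equation}
and the Berry--Esseen theorem gives the null bound.

Under $\Ha$, \eqref{eq:proj} with $m=1$ writes a standardized block as $c_1S+c_2T$ with $c_1^2+c_2^2=1$. Here $S$ and $T$ are the standardized sums of the $g(z_a)$ and of the $r_{ab}$, and a sum that vanishes is omitted. The proof of \eqref{eq:third} applies to the degenerate function $r$, so $\E|T|^3$ is bounded uniformly in $B$. Put $\xi=g(z_1)/(\E g(z_1)^2)^{1/2}$. This variable is centered and independent of $S-\xi/\sqrt B$, so
\[
\E|S|^3=\sqrt B\,\E\bigl[\xi\{f(S)-f(S-\xi/\sqrt B)\}\bigr]\le2+\E|\xi|^3.
\]
By Minkowski's inequality the third absolute moment of a standardized block is bounded uniformly in $B$, and the Berry--Esseen theorem applies again.
\end{proof}

The corresponding bounds in \cite[Section 2.3]{ZGB} are $O(B^2/\sqrt n)$ under $\Ha$ and $O(B^{3.5}/\sqrt n)$ under $\Hn$. Neither tends to zero at the block size $B\approx\sqrt n$ used there, for which Proposition~\ref{prop:BE} gives $O(n^{-1/4})$.

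\section{Discussion}

The Gaussian null limit of the $B$-test can be proved without identifying the limit of an individual block. It is enough to know the characteristic function of a block to second order at the origin, uniformly in $B$. Degeneracy turns the interaction between one pair and the rest of its block into the product $XA_1A_2$, and \eqref{eq:key} bounds this product by a variance.

The proof of Theorem~\ref{thm:main}(ii) uses only that $h$ is symmetric, square integrable and degenerate, so it covers block averages of any degenerate U-statistic of order two with finite, nonzero variance. Moreover, \eqref{eq:bound} depends on $h$ only through the tail of $h_{12}^2/\E h_{12}^2$. The null limit therefore persists when the kernel and the distribution vary with $n$, provided these ratios are uniformly integrable.

Finally, Proposition~\ref{prop:BE} concerns the statistic divided by its true standard deviation. For the test with estimated variance we have proved asymptotic validity, but not a rate.

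\end{document}
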